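\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\dbar}{\bar\partial}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\length}{length}

\title{Dimension-free bounds for matrix functions\\ on enlarged Gershgorin discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be the union of the column Gershgorin discs of a complex matrix $A$, each enlarged by a factor $1/\mu$ with $0<\mu<1$. We prove that $\|f(A)\|_1\le 27(1-\mu)^{-1}\sup_\Omega|f|$ for every bounded analytic function $f$ on $\Omega$, whatever the size of $A$ and the arrangement of the discs. For one-sided banded matrices we obtain decay bounds for $f(A)$ that need no spectral information. The norm and decay bounds are optimal in the worst case up to absolute factors, and for spectral projectors associated with components of $\Omega$ we find the best constants. We also prove a dimension-free bound in the 2-norm under a two-sided dominance condition, which covers perturbations of normal matrices.
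\end{abstract}

\section{Introduction}

Gershgorin's theorem locates the eigenvalues of an $N\times N$ matrix $A$ by inspection of its entries. When $A$ is not normal, however, the eigenvalues do not control the size of a matrix function $f(A)$. For this purpose one needs a set $\Omega\subset\C$ and an inequality
\begin{equation}\label{general}
\|f(A)\|\le K\sup_{z\in\Omega}|f(z)|
\end{equation}
for all $f$ analytic on $\Omega$. Such an inequality turns polynomial approximation on $\Omega$ into off-diagonal decay for functions of banded matrices. It is most useful when $\Omega$ is easy to compute and $K$ does not depend on $N$.

For normal matrices one can take the spectrum, with $K=1$ in the 2-norm. This underlies the bounds of Demko, Moss and Smith \cite{DMS} and many later ones \cite{BBR,BR}. For general matrices the standard choice is the field of values. The constant $1+\sqrt2$ of Crouzeix and Palencia \cite{CP} was recently lowered to the optimal value $2$ by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}. But the field of values is convex, so it fills the gaps between clusters of eigenvalues, where the singularities of $f$ often lie. There are extensions to nonconvex sets \cite{CG}, with constants that depend on the geometry, for instance on the number of holes. A direct estimate of the Cauchy integral applies to any set, but involves the length of its boundary \cite{TE}. For $N$ disjoint discs of equal radius, this estimate grows linearly with $N$.

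Boito and Eidelman \cite{BE} avoid spectral information altogether. They consider a matrix with lower bandwidth $r$ that satisfies the strong dominance condition
\begin{equation}\label{BEcond}
\sum_{i\ne k}|A(i,k)|\le\mu|A(k,k)|,\qquad k=1,\dots,N,
\end{equation}
with $0<\mu<1$. Using quasiseparable generators, they show that the lower triangular part of $A^{-1}$ decays like $\mu^{(i-j)/r}$. They ask whether their approach extends to other functions. The closest result that we know for general $f$ is due to Gil' \cite{Gil}, who bounds the entries of $f(A)$ through derivatives of $f$ on the convex hull of the diagonal entries. Convexity is thus required again.

In this work we show that, in the 1-norm, \eqref{general} holds for \emph{every} matrix when $\Omega$ is the union of its column Gershgorin discs enlarged by a factor $1/\mu>1$. The constant depends only on $\mu$. The set $\Omega$ may have any number of components and holes, and the radii may be of arbitrarily different sizes. We prove that the best constant lies between
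\[
\frac{1+\mu}{1-\mu}\qquad\text{and}\qquad\frac{1+26\mu}{1-\mu};
\]
in particular, some enlargement is necessary. For lower band matrices, the decay rate $\mu^{1/r}$ of \cite{BE} holds for all bounded analytic functions on $\Omega$, with a logarithmic factor that cannot be removed. For spectral projectors associated with components of $\Omega$ there is no logarithm, and our constants are exact. In the 2-norm we prove \eqref{general} under a two-sided dominance condition. This includes the case of a normal matrix plus a perturbation $E$, with $\Omega$ a neighborhood of the unperturbed spectrum of radius larger than $\|E\|_2$.

We do not use quasiseparable generators. Our starting point is the known expansion of $f(A)$ in divided differences along paths, see \cite{BGH}. The new ingredients are estimates for divided differences on arbitrary unions of discs, and an extension of the resolvent into the discs.

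Section \ref{sec:background} fixes the notation. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:two} deals with the 2-norm, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} lists the questions that remain open.

\section{Background}\label{sec:background}

We write $\Delta(a,\rho)$ for the open disc with center $a$ and radius $\rho$. For an open set $\Omega$, possibly disconnected, $H^\infty(\Omega)$ is the space of bounded analytic functions on $\Omega$, with norm $\|f\|_\Omega=\sup_\Omega|f|$. Submatrices are written in MATLAB notation, and $\log^+x=\max\{\log x,0\}$.

\begin{definition}
A matrix $A$ is a \emph{lower band matrix of order $r\ge1$} if $A(i,j)=0$ whenever $i-j>r$. Given $r$, the \emph{$m$-th tail} of a matrix $X$ is
\[
\Theta_m(X)=\max_j\sum_{i>j+(m-1)r}|X(i,j)|,\qquad m\ge1.
\]
\end{definition}

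Thus $|X(i,j)|\le\Theta_m(X)$ for $i>j$ and $m=\lceil(i-j)/r\rceil$.

Throughout the paper we write $A=D+E\in\C^{N\times N}$ with $D=\diag(a_1,\dots,a_N)$. We fix radii $\rho_k>0$ and a number $0<\mu<1$, and we set
\[
Q=\diag(\rho_1,\dots,\rho_N),\qquad\Omega=\bigcup_{k=1}^N\Delta(a_k,\rho_k).
\]
Our main hypothesis is $\|EQ^{-1}\|_1\le\mu$, that is,
\begin{equation}\label{dom}
\sum_{i=1}^N|E(i,k)|\le\mu\rho_k,\qquad k=1,\dots,N.
\end{equation}
This is a condition on the radii rather than on $A$. It holds for any matrix if $D$ is its diagonal part and $\rho_k$ is at least $1/\mu$ times the Gershgorin radius of column $k$. Condition \eqref{BEcond}, with nonzero diagonal, is the special case $\rho_k=|a_k|$. We do not require the diagonal of $E$ to vanish.

Let $R(z)=(zI-D)^{-1}$, let $\mu<t<1$, and let $\Omega_t$ be the union of the discs $\Delta(a_k,t\rho_k)$. Outside $\Omega_t$ we have $\|ER(z)\|_1\le\mu/t<1$. Hence the spectrum of $A$ lies in $\Omega_t$, and we may integrate the Neumann series for the resolvent term by term. For $f\in H^\infty(\Omega)$ this gives
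\begin{equation}\label{series}
f(A)=\sum_{n\ge0}F_n,\qquad F_n=\frac1{2\pi i}\int_{\partial\Omega_t}f(z)R(z)\big(ER(z)\big)^n\,dz,
\end{equation}
with $F_0=f(D)$. The same argument applies if $\|EQ^{-1}\|_2\le\mu$.

Recall that divided differences, with possibly repeated nodes, are given by
\begin{equation}\label{dd}
f[b_0,\dots,b_n]=\frac1{2\pi i}\int_{\partial U}\frac{f(z)\,dz}{(z-b_0)\cdots(z-b_n)}.
\end{equation}
Here $U$ is any finite union of discs that contains the nodes and such that $f$ is analytic near $\overline U$. Writing out the product in \eqref{series}, we obtain the path expansion \cite{BGH}
\begin{equation}\label{paths}
F_n(i,j)=\sum_{j=k_0,k_1,\dots,k_n=i}E(k_n,k_{n-1})\cdots E(k_1,k_0)\,f[a_{k_0},\dots,a_{k_n}].
\end{equation}
If $A$ is a lower band matrix of order $r$, then $F_n(i,j)=0$ for $i-j>nr$.

We will also use Green's formula. If $U$ and $f$ are as in \eqref{dd} and $u$ is Lipschitz, then
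\begin{equation}\label{green}
\frac1{2\pi i}\int_{\partial U}fu\,dz=\frac1\pi\int_Uf\,\dbar u\,d^2z,
\end{equation}
where $d^2z$ is the area measure. Finally, we quote two classical results.

\begin{theorem}[Landau \cite{Landau}]\label{thm:landau}
Let $g(z)=\sum_k g_kz^k$ range over the analytic functions bounded by $1$ in the unit disc. Then
\[
\sup_g|g_0+\dots+g_{m-1}|=\sum_{k=0}^{m-1}\binom{2k}{k}^2 16^{-k}.
\]
\end{theorem}

The $k$-th term is at least $1/(4k)$ for $k\ge1$, so this sum is at least $\frac14\log m$.

\begin{theorem}[Sobolev inequality, {\cite[Theorem 8.4]{LL}}]\label{thm:sobolev}
Let $\hat u(\xi)=\frac1{2\pi}\int u(x)e^{-i\xi\cdot x}dx$ be the unitary Fourier transform on $\mathbb R^2$. If $u$ vanishes at infinity and the right-hand side below is finite, then
\[
\sqrt\pi\,\|u\|_{L^4}^2\le\int|\xi|\,|\hat u(\xi)|^2\,d\xi .
\]
\end{theorem}

\section{Gershgorin-based bounds: the main results}\label{sec:main}

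The first theorem involves no assumption on the sparsity of $A$.

\begin{theorem}\label{thm:norm}
Assume \eqref{dom}. Then for every $f\in H^\infty(\Omega)$,
\[
\|f(A)\|_1\le K(\mu)\|f\|_\Omega,\qquad
K(\mu)=\min\left\{\frac{1+\mu}{(1-\mu)^2},\ \frac{1+26\mu}{1-\mu}\right\}.
\]
\end{theorem}

The first expression is the smaller one for $\mu<12/13$. The second has the right order as $\mu\to1$. By transposition, the same bound holds in the $\infty$-norm for the row discs.

\begin{theorem}\label{thm:decay}
Let $A$ be a lower band matrix of order $r$ that satisfies \eqref{dom}. Then for every $f\in H^\infty(\Omega)$ and $m\ge1$,
\[
\Theta_m(f(A))\le M_m\,\mu^m\|f\|_\Omega,
\]
where
\[
M_m=\min\left\{\frac{2m+1}{1-\mu}+\frac{2\mu}{(1-\mu)^2},\ \frac{27}{1-\mu}+5\log m\right\}.
\]
In particular, $|f(A)(i,j)|\le M_{\lceil(i-j)/r\rceil}\,\mu^{(i-j)/r}\|f\|_\Omega$ for $i>j$.
\end{theorem}

If $f$ is constant on each component of $\Omega$, then $f(A)$ is a linear combination of spectral projectors. In this case we can say more. Set $\osc f=\sup_{z,z'\in\Omega}|f(z)-f(z')|$.

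\begin{theorem}\label{thm:proj}
Assume \eqref{dom}, and let $f$ be constant on each component of $\Omega$. Then
\[
\|f(A)-f(D)\|_1\le\frac{\mu}{1-\mu}\osc f,\qquad
\|f(A)\|_1\le\frac{1+\mu}{1-\mu}\|f\|_\Omega .
\]
If $A$ is also a lower band matrix of order $r$, then for $m\ge1$
\[
\Theta_m(f(A))\le\frac{\mu^m}{1-\mu}\osc f .
\]
\end{theorem}

The next result shows how little room is left in these bounds.

\begin{theorem}\label{thm:sharp}
Fix $0<\mu<1$ and $m,r\ge1$. Take suprema over all lower band matrices of order $r$ and of any size, all discs satisfying \eqref{dom}, and all $f$ with $\|f\|_\Omega\le1$. Then
\[
\sup\|f(A)\|_1\ge\frac{1+\mu}{1-\mu},\qquad
\sup\Theta_m(f(A))\ge\mu^m\max\left\{\frac2{1-\mu},\ \frac{\log m}4\right\}.
\]
Moreover, the three constants in Theorem \ref{thm:proj} are best possible, already for the sign function of real matrices satisfying \eqref{BEcond}.
\end{theorem}

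Thus Theorem \ref{thm:norm} is optimal within a factor $14$, and the tail bound of Theorem \ref{thm:decay} within a factor $34$, uniformly in $\mu$, $m$ and $r$.

\section{Proof of the Gershgorin-based bounds}\label{sec:proof}

We first prove scalar estimates. Consider an arbitrary sequence of discs $\Delta_k=\Delta(a_k,\rho_k)$, $k=0,1,\dots$, with repetitions allowed. Let $f$ be analytic with $|f|\le1$ on an open set that contains them. For a finite set $J$ of indices and a point $\zeta$ in the domain of $f$, put
\[
B_J(z)=\prod_{k\in J}\frac{\rho_k}{z-a_k},\qquad
f_J(\zeta)=f[(a_k)_{k\in J},\zeta]\prod_{k\in J}\rho_k .
\]
By \eqref{dd},
\begin{equation}\label{fJ}
f_J(\zeta)=\frac1{2\pi i}\int_{\partial U}\frac{f(z)B_J(z)}{z-\zeta}\,dz .
\end{equation}
Note that $|B_J|\le1$ outside the discs indexed by $J$. The quantities that we need are
\[
c_n=\rho_0\cdots\rho_{n-1}\,|f[a_0,\dots,a_n]|=|f_{\{0,\dots,n-1\}}(a_n)|.
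\]
When we integrate over the boundary of a union of discs, we may assume that $f$ is analytic near its closure. Indeed, it suffices to multiply all radii by $t<1$ beforehand, and to let $t\to1$ in the resulting estimate.

The first idea is to continue $1/(z-a_k)$ into $\Delta_k$ by reflection. Define
\begin{equation}\label{sk}
s_k(z)=\frac{\overline{z-a_k}}{\max\{|z-a_k|,\rho_k\}^2}.
\end{equation}
This function is Lipschitz, equals $1/(z-a_k)$ outside $\Delta_k$, and satisfies
\begin{equation}\label{skprop}
|s_k(z)|\le\frac1{\max\{|z-a_k|,\rho_k\}},\qquad\dbar s_k=\rho_k^{-2}\one_{\Delta_k}.
\end{equation}

\begin{lemma}\label{lem:linear}
For all $n\ge0$ we have $c_n\le2n+1$.
\end{lemma}

\begin{proof}
Apply \eqref{green} with $U=\Delta_0\cup\dots\cup\Delta_n$ and $u=s_n\prod_{k<n}\rho_ks_k$. By \eqref{dd} the left-hand side has modulus $c_n$. The product rule and \eqref{skprop} give
\[
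c_n\le\frac1{\pi\rho_n^2}\int_{\Delta_n}d^2z+\sum_{k<n}\frac1{\pi\rho_k}\int_{\Delta_k}\frac{d^2z}{|z-a_n|}.
\]
The integral over $\Delta_k$ is largest when $a_n=a_k$, and then it equals $2\pi\rho_k$.
\end{proof}

To obtain the optimal order, we show that only discs with a common point matter.

\begin{lemma}\label{lem:reduce}
For every finite $J\ne\emptyset$ we can write
\[
B_J=\sum_{J'}\lambda_{J'}B_{J'},\qquad\sum_{J'}|\lambda_{J'}|\le1,
\]
where $J'$ runs over the nonempty subsets of $J$ such that $\bigcap_{k\in J'}\Delta_k\ne\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. There is nothing to prove if the discs have a common point, which is the case for $|J|=1$. Otherwise, consider the vectors $u=(1/\rho_k)_{k\in J}$ and $v=(a_k/\rho_k)_{k\in J}$. The absence of a common point means that $\|zu-v\|_\infty\ge1$ for all $z\in\C$. By the Hahn--Banach theorem, some linear functional of norm at most $1$ maps $u$ to $0$ and $v$ to $-1$. In other words, there are $\lambda_k\in\C$ such that
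\[
\sum_{k\in J}|\lambda_k|\le1,\qquad\sum_{k\in J}\lambda_k\frac{z-a_k}{\rho_k}=1\quad\text{for all }z .
\]
Multiplying by $B_J$ we get $B_J=\sum_k\lambda_kB_{J\setminus\{k\}}$, and the induction hypothesis applies to each term.
\end{proof}

Unions of discs with a common point have a short boundary at every scale. The last step of the proof below is a local form of the classical bound for length in terms of total curvature \cite{Fary}.

\begin{lemma}\label{lem:length}
Let $V$ be a finite union of open discs with a common point. Then
\[
\length\big(\partial V\cap\Delta(b,t)\big)\le6\pi t\qquad\text{for all }b\in\C,\ t>0 .
\]
\end{lemma}

\begin{proof}
Let the common point be $0$. Then $\partial V$ is a closed curve $\theta\mapsto h(\theta)e^{i\theta}$ made of finitely many circular arcs, and $h$ is the maximum of the radial functions of the discs.

Take a point $z$ on an arc of radius $\rho$, and let $\psi$ be the angle between the vector $z$ and the outer normal. The segment $[0,z]$ is part of a chord of length $2\rho\cos\psi$, so $|z|\le2\rho\cos\psi$. The arc length $s$ therefore satisfies
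\[
ds=\frac{|z|\,d\theta}{\cos\psi}\le2\rho\,d\theta .
\]
Hence, along the arcs, the unit tangent $v$ turns counterclockwise by a total angle $\alpha\le4\pi$. The argument of $v$ is $\theta+\pi/2-\arctan(h'/h)$. Since $h'$ can only jump upwards, $v$ turns clockwise at each corner. The net rotation is $2\pi$, so the corners account for $\alpha-2\pi\le2\pi$. The total variation of $v$ is thus at most $6\pi$.

Now let $X(z)=(z-b)/\max\{|z-b|,t\}$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Along the curve, $\langle v,dX/ds\rangle$ equals $1/t$ inside $\Delta(b,t)$. Almost everywhere else it equals $(1-\langle v,X\rangle^2)/|z-b|\ge0$. Since $|X|\le1$, integration by parts gives
\[
\frac1t\length\big(\partial V\cap\Delta(b,t)\big)\le\int_{\partial V}\langle v,dX\rangle=-\int_{\partial V}\langle X,dv\rangle\le6\pi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:log}
Let $J\ne\emptyset$ be finite, and set $\rho_*=\min_{k\in J}\rho_k$ and $\nu=\sum_{k\in J}\rho_*/\rho_k$, so that $1\le\nu\le|J|$.
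\begin{enumerate}
\item[(a)] If $\Delta(\zeta,\eta)$ lies in the domain of $f$, then $|f_J(\zeta)|\le9+4\log^+(\rho_*/\eta)$.
\item[(b)] For every $\zeta$ in the domain of $f$, we have $|f_J(\zeta)|\le23+5\log\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Single out one disc $\Delta(a_*,\rho_*)$ of smallest radius, and apply Lemma \ref{lem:reduce} to the others, if there are any. Since \eqref{fJ} is linear in $B_J$, we may assume that these other discs have a common point. Let $V$ be their union, and use \eqref{fJ} with
\[
U=V\cup\Delta(a_*,\rho_*)\cup\Delta(\zeta,\eta).
\]
On $\partial U$ we have $|z-\zeta|\ge\eta$ and $|B_J(z)|\le\rho_*/|z-a_*|\le1$. So the part of $\partial U$ on the circle $|z-\zeta|=\eta$ contributes at most $1$.

The remaining part $\Gamma$ lies in the union of $\partial V$ and one circle. A circle has length at most $2\pi t$ inside any disc of radius $t$. By Lemma \ref{lem:length}, $\Gamma$ has length at most $8\pi t$ inside any such disc. Therefore
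\begin{equation}\label{rearr}
\int_\Gamma g_1(|z-\zeta|)\,g_2(|z-a_*|)\,|dz|\le8\pi\int_0^\infty g_1(t)g_2(t)\,dt
\end{equation}
whenever $g_1,g_2$ are indicator functions of intervals $[0,t_1)$ and $[0,t_2)$. By superposition, \eqref{rearr} also holds for
\[
g_1(t)=\frac1{\max\{t,\eta\}},\qquad g_2(t)=\frac{\rho_*}{\max\{t,\rho_*\}} .
\]
For $\eta\le\rho_*$ we have $\int_0^\infty g_1g_2\,dt=2+\log(\rho_*/\eta)$, and this integral decreases as $\eta$ increases. Hence $\Gamma$ contributes at most $4(2+\log^+(\rho_*/\eta))$ to \eqref{fJ}.

(b) Let $\varepsilon=\rho_*/(5\nu)$ and $\eta=\varepsilon/2$. Let $U'$ be the union of the smaller discs $\Delta(a_k,\rho_k-\varepsilon)$, $k\in J$. We have
\[
\prod_{k\in J}\frac{\rho_k-\varepsilon}{\rho_k}\ge1-\sum_{k\in J}\frac{\varepsilon}{\rho_k}=\frac45 .
\]
If $\Delta(\zeta,\eta)$ meets $U'$, then it is contained in one of the original discs. If it does not, we replace $f$ by the function equal to $f$ on $U'$ and to the constant $f(\zeta)$ on $\Delta(\zeta,\eta)$. This does not change the divided difference, because $\zeta$ is then a simple node. In both cases (a) applies to the smaller discs, and it gives
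\[
|f_J(\zeta)|\le\tfrac54\big(9+4\log(10\nu)\big)\le23+5\log\nu .\qedhere
\]
\end{proof}

By Theorem \ref{thm:landau}, a single $c_n$ can be of order $\log n$. The next result shows that large values are rare along any fixed sequence of discs.

\begin{proposition}\label{prop:sum}
For all $m\ge1$ and $0<\mu<1$,
\[
\sum_{n\ge m}\mu^nc_n\le\mu^m\left(\frac{27}{1-\mu}+5\log m\right).
\]
\end{proposition}

\begin{proof}
For $n\ge1$ set
\[
\sigma_n=\min_{k<n}\rho_k,\qquad\nu_n=\sum_{k<n}\frac{\sigma_n}{\rho_k},\qquad x_n=\max\Big\{1,\frac{\sigma_n}{\rho_n}\Big\},\qquad y_n=\min\{\nu_n,x_n\}.
\]
Apply both parts of Lemma \ref{lem:log} with $J=\{0,\dots,n-1\}$, $\zeta=a_n$ and $\eta=\rho_n$. We obtain $c_n\le23+5\log y_n$. Since $\sigma_{n+1}=\sigma_n/x_n$, we also have
\[
\nu_{n+1}=\frac{\nu_n}{x_n}+\frac{\sigma_{n+1}}{\rho_n}\le\frac{\nu_n}{x_n}+1\le\frac{2\nu_n}{y_n}.
\]
As $23+5\log2<27$, it follows that
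\[
c_n\le27+5(\log\nu_n-\log\nu_{n+1}).
\]
Finally, $1\le\nu_n\le n$, and summation by parts yields
\[
\sum_{n\ge m}\mu^n(\log\nu_n-\log\nu_{n+1})=\mu^m\log\nu_m-(1-\mu)\sum_{n>m}\mu^{n-1}\log\nu_n\le\mu^m\log m .\qedhere
\]
\end{proof}

We can now return to matrices.

\begin{proof}[Proof of Theorems \ref{thm:norm} and \ref{thm:decay}]
Let $\|f\|_\Omega\le1$, and define $T(i,k)=|E(i,k)|/\rho_k$. By \eqref{dom} there is a column stochastic matrix $P$ with $T\le\mu P$ entrywise. Fix a column $j$. Let $j=k_0,k_1,\dots$ be the Markov chain that moves from $k$ to $i$ with probability $P(i,k)$. Let $c_n$ be the numbers attached to the random sequence of discs $\Delta(a_{k_n},\rho_{k_n})$. Taking absolute values in \eqref{paths}, we get $\sum_i|F_n(i,j)|\le\mu^n\,\mathbb E\,c_n$. Hence
\begin{equation}\label{master}
\sum_{n\ge m}\sum_i|F_n(i,j)|\le\mathbb E\sum_{n\ge m}\mu^nc_n\le M_m\mu^m,\qquad m\ge1.
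\end{equation}
The last inequality holds for every trajectory, by Lemma \ref{lem:linear} and Proposition \ref{prop:sum}.

The case $m=1$ gives $\|f(A)\|_1\le\|F_0\|_1+M_1\mu\le1+M_1\mu=K(\mu)$. If $A$ is a lower band matrix of order $r$, the terms $F_0,\dots,F_{m-1}$ vanish at all positions with $i>j+(m-1)r$. So \eqref{master} also bounds $\Theta_m(f(A))$.
\end{proof}

\begin{remark}
For other sparsity patterns, \eqref{paths} and Lemmas \ref{lem:linear} and \ref{lem:log} give the entrywise inequality
\[
|f(A)-f(D)|\le\|f\|_\Omega\sum_{n\ge1}\min\{2n+1,\ 23+5\log n\}\,T^n .
\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Suppose that the discs indexed by $J'\ne\emptyset$ have a common point. Their union $V$ is connected, so $f$ has a constant value $\beta$ on $V$. Subtracting $\beta$ from $f$ does not change $f_{J'}$. Hence $f_{J'}(\zeta)=0$ for $\zeta\in V$, and
\[
f_{J'}(\zeta)=B_{J'}(\zeta)\big(f(\zeta)-\beta\big)\qquad\text{for }\zeta\in\Omega\setminus V .
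\]
In both cases $|f_{J'}(\zeta)|\le\osc f$. By Lemma \ref{lem:reduce}, the same bound holds for every nonempty $J$. Thus $c_n\le\osc f$ for $n\ge1$, and the first inequality in \eqref{master} gives
\[
\sum_{n\ge m}\sum_i|F_n(i,j)|\le\frac{\mu^m}{1-\mu}\osc f .
\]
The three claims follow, since $\osc f\le2\|f\|_\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
It suffices to treat $r=1$, since we can then pass to $A\otimes I_r$. In both examples below, the only nonzero entries of $E$ are $E(k+1,k)=\mu\rho_k$. By \eqref{paths},
\[
f(A)(n+1,1)=\mu^n\rho_1\cdots\rho_n\,f[a_1,\dots,a_{n+1}].
\]

First take $a_k=(-\lambda)^k$ with $0<\lambda<1$, and $\rho_k=|a_k|$. Then \eqref{BEcond} holds, $\Omega$ avoids the imaginary axis, and we choose $f(z)=\sign\operatorname{Re}z$. For $n\ge1$,
\[
f(A)(n+1,1)=\mu^n\sum_{k=1}^{n+1}(-1)^k\beta_k,\qquad
\beta_k=\frac{\rho_1\cdots\rho_n}{\prod_{l\le n+1,\ l\ne k}(a_k-a_l)} .
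\]
As $\lambda\to0$, the modulus of the denominator is asymptotic to $\rho_1\cdots\rho_{k-1}\rho_k^{\,n+1-k}$. So $\beta_k\to0$ for $k<n$, and $|\beta_{n+1}|\to1$. We also have $\sum_k\beta_k=0$, because this is a divided difference of a constant. Therefore $|f(A)(n+1,1)|\to2\mu^n$, while $|f(A)(1,1)|=1$. Letting $\lambda\to0$ and then $N\to\infty$, we approach equality in the three bounds of Theorem \ref{thm:proj}, with $\osc f=2$.

It remains to produce the logarithm. Take $N=m+1$, with $a_k=0$ and $\rho_k=1$ for $k\le m$, and with $a_{m+1}=1+\varepsilon$ and $\rho_{m+1}=\varepsilon$. Let $f$ be equal to a function $g$ as in Theorem \ref{thm:landau} on the unit disc, and to $0$ on the small disc. Then
\[
f(A)(m+1,1)=-\frac{\mu^m}{(1+\varepsilon)^m}\sum_{k<m}g_k(1+\varepsilon)^k .
\]
We conclude by letting $\varepsilon\to0$ and applying Theorem \ref{thm:landau}.
\end{proof}

\section{Bounds in the 2-norm}\label{sec:two}

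The previous section takes absolute values along paths, so it cannot exploit cancellation among the entries of $E$. For a Euclidean dominance condition we apply the extension \eqref{sk} to the whole resolvent instead. The resulting area integral resembles the formula of Dyn'kin \cite{Dynkin}, where it is $f$, rather than the resolvent, that is extended nonanalytically.

\begin{theorem}\label{thm:two}
In place of \eqref{dom}, assume that
\begin{equation}\label{dom2}
\|EQ^{-1}\|_2\le\mu\qquad\text{and}\qquad\|Q^{-1}E\|_2\le\mu .
\end{equation}
Then for every $f\in H^\infty(\Omega)$,
\[
\|f(A)-f(D)\|_2\le\frac{6\mu}{(1-\mu)^2}\|f\|_\Omega .
\]
If $A$ is also a lower band matrix of order $r$, then for all $j,m\ge1$,
\[
\big\|f(A)\big(j+(m-1)r+1:N,\ 1:j\big)\big\|_2\le\frac{6m\mu^m}{(1-\mu)^2}\|f\|_\Omega .
\]
\end{theorem}

\begin{proof}
We will show that $\|F_n\|_2\le6n\mu^n$ for $n\ge1$ and $\|f\|_\Omega\le1$. Both claims then follow from \eqref{series}, since $\sum_{n\ge m}n\mu^n\le m\mu^m/(1-\mu)^2$. As before, we may assume that $f$ is analytic near $\overline\Omega$. Vector and matrix norms in this proof are 2-norms.

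Let $\Delta_k=\Delta(a_k,\rho_k)$ and $h_k(z)=1/\max\{|z-a_k|,\rho_k\}$, and define
\[
S(z)=\diag(s_k(z)),\qquad C(z)=\diag(\rho_k^{-1}\one_{\Delta_k}(z)),\qquad H(z)=\diag(h_k(z)).
\]
We have $S=R$ on $\partial\Omega$ and $\dbar S=C^2$. So \eqref{green} gives
\begin{equation}\label{area}
F_n=\frac1\pi\int_\Omega f\sum_{p+q=n}(SE)^p\,C^2\,(ES)^q\,d^2z .
\end{equation}

{\bf Part 1.} We prove that for every $x\in\C^N$,
\begin{equation}\label{key}
\frac1\pi\int_\C\|HESx\|^2\,d^2z\le6\mu^2\|x\|^2 .
\end{equation}
The three lines theorem, applied to $w\mapsto Q^{-w}EQ^{w-1}$, shows that $G=Q^{-1/2}EQ^{-1/2}$ has norm at most $\mu$. Set $u(z)=GQ^{1/2}S(z)x$, so that $\|HESx\|^2=\sum_k\rho_kh_k^2|u_k|^2$. We have $\int h_k^4\,d^2z=2\pi/\rho_k^2$. By the Cauchy--Schwarz inequality and Theorem \ref{thm:sobolev},
\[
\int\rho_kh_k^2|u_k|^2\,d^2z\le\sqrt{2\pi}\,\|u_k\|_{L^4}^2\le\sqrt2\int|\xi|\,|\hat u_k|^2\,d\xi .
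\]
The constant matrix $G$ commutes with the Fourier transform. Summing over $k$, we find
\begin{equation}\label{fourier}
\int\|HESx\|^2\,d^2z\le\sqrt2\,\mu^2\sum_l|x_l|^2\,\rho_l\int|\xi|\,|\hat s_l|^2\,d\xi .
\end{equation}

Let $\varphi$ be the Fourier transform of the indicator function of the unit disc. Then $|\varphi|\le1/2$ and $\int|\varphi|^2=\pi$. The function $s_l$ vanishes at infinity and satisfies \eqref{skprop}, so $|\hat s_l(\xi)|=2|\varphi(\rho_l\xi)|/|\xi|$. Consequently
\[
\rho_l\int|\xi|\,|\hat s_l|^2\,d\xi=4\int\frac{|\varphi(\xi)|^2}{|\xi|}\,d\xi
\le2\int|\varphi|^2\,d\xi+\int_{|\xi|<2}\Big(\frac1{|\xi|}-\frac12\Big)d\xi=4\pi .
\]
Since $4\sqrt2<6$, \eqref{fourier} implies \eqref{key}.

{\bf Part 2.} Entrywise we have $C\le H$ and $|S|\le H\le Q^{-1}$. By \eqref{dom2}, this gives $\|HESy\|\le\mu\|Sy\|\le\mu\|Hy\|$ for all $y$. Iterating, we get $\|C(ES)^qx\|\le\mu^{q-1}\|HESx\|$ for $q\ge1$. Together with \eqref{key}, this yields
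\[
\frac1\pi\int\|C(ES)^qx\|^2\,d^2z\le\kappa_q^2\,\mu^{2q}\|x\|^2,
\]
where $\kappa_q=\sqrt6$ for $q\ge1$. The inequality also holds for $q=0$, with $\kappa_0=1$. The same proof bounds $C(E^*S^*)^p$, because $E^*$ satisfies \eqref{dom2} and conjugation of $s_l$ does not affect \eqref{fourier}. Now pair \eqref{area} with two unit vectors and use the Cauchy--Schwarz inequality:
\[
\|F_n\|\le\mu^n\sum_{p+q=n}\kappa_p\kappa_q=\mu^n\big(2\sqrt6+6(n-1)\big)\le6n\mu^n .\qedhere
\]
\end{proof}

When all radii are equal, the hypothesis is invariant under unitary similarity. We obtain a functional counterpart of the Bauer--Fike theorem \cite{BF}.

\begin{cor}\label{cor:normal}
Let $A_0$ be normal and let $\|E\|_2<\rho$. Let $\Omega$ be the set of points at distance less than $\rho$ from the spectrum of $A_0$. Then for every $f\in H^\infty(\Omega)$,
\[
\|f(A_0+E)-f(A_0)\|_2\le\frac{6\rho\|E\|_2}{(\rho-\|E\|_2)^2}\,\|f\|_\Omega .
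\]
\end{cor}

For self-adjoint $A_0$ with uniformly separated spectral clusters and locally constant $f$, a uniform bound of this kind underlies the unconditional basis theorem of Motovilov and Shkalikov \cite{MS}. Their contour estimates use the fact that the spectrum is real. Fourier methods for planar spectra go back to Bhatia, Davis and McIntosh \cite{BDM}, and perturbations where both operators are normal are treated in \cite{APPS}.

\begin{remark}
The first condition in \eqref{dom2} alone does not give a dimension-free bound. The obstruction is triangular truncation, in the spirit of McIntosh's counterexample \cite{McI}. Take $a_k=(-\lambda)^k$, $\rho_k=|a_k|$ and $f(z)=\sign\operatorname{Re}z$. Let $E=\mu YQ$, where $Y(i,k)=2/(\pi(i-k))$ for odd $i-k$ and $Y(i,k)=0$ otherwise. The Toeplitz matrix $Y$ has symbol $i\sign\theta$, so $\|Y\|_2\le1$. By \eqref{paths},
\[
F_1(i,k)=\frac{2\mu\,Y(i,k)\,|a_k|}{|a_i|+|a_k|}.
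\]
As $\lambda\to0$, $F_1$ tends to $2\mu$ times the lower triangular part of $Y$. Testing on the vector of all ones shows that the norm of this limit is at least of order $\mu\log N$. Since $F_1$ is the mean of $w^{-1}f(D+wE)$ over $|w|=1$, one of the matrices $f(D+wE)$ has norm at least $\|F_1\|_2$.
\end{remark}

\section{Examples}\label{sec:examples}

{\bf Example 1: the sign function.} Let $A$ be a lower band matrix of order $r$ with real nonzero diagonal entries, and assume \eqref{BEcond}. The matrix need not be normal. Theorem \ref{thm:proj} with $\rho_k=|a_k|$ gives
\[
\|\sign(A)\|_1\le\frac{1+\mu}{1-\mu},\qquad|\sign(A)(i,j)|\le\frac{2\mu^{(i-j)/r}}{1-\mu}\quad(i>j).
\]
For Hermitian matrices with spectrum in $[-b,-a]\cup[a,b]$, polynomial approximation on these intervals gives the rate $\big(\frac{b-a}{b+a}\big)^{1/(2r)}$; see \cite{BR}. With Gershgorin estimates for $a$ and $b$, this rate is $\mu^{1/(2r)}$ when all $|a_k|$ are equal, and it tends to $1$ as they spread out. Our bound does not depend on the spread. For instance, the indefinite matrix in Example 1(d) of \cite{BE} has $r=3$ and $\mu=0.24$. We get $|\sign(A)(i,j)|\le2.64\cdot0.24^{\lceil(i-j)/3\rceil}$ for $i>j$, and this remains true if the moduli of the diagonal entries are increased arbitrarily.

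\medskip
{\bf Example 2: positive diagonal.} Suppose in addition that all $a_k>0$. Then $\Omega$ lies in the right half-plane, and Theorem \ref{thm:decay} gives
\[
\Theta_m(A^\alpha)\le M_m\mu^m\,(2\max_ka_k)^\alpha,\qquad\Theta_m(A^{it})\le M_m\mu^m\,e^{\pi|t|/2}
\]
for $\alpha>0$ and real $t$. Neither bound depends on the distance from the spectrum to the branch point. Functions with a pole at $0$ require radii slightly smaller than $|a_k|$. For the inverse itself, the bound in \cite{BE} remains preferable.

\medskip
{\bf Example 3: polynomial and rational approximation.} Let $A$ be a lower band matrix of order $r$ that satisfies \eqref{dom}, and let $f\in H^\infty(\Omega)$. Applying Theorem \ref{thm:norm} to $f-p$ gives
\[
\Theta_m(f(A))\le K(\mu)\min_{\deg p<m}\|f-p\|_\Omega .
\]
This is the usual approximation bound, now for nonnormal matrices and for sets that may be disconnected.

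Similarly, let $g$ be a rational function of degree $d$ with no poles in $\overline\Omega$. Then $g(A)$ is a product of $d$ factors of the form $\alpha I+\beta A$ or $\alpha I+\beta(zI-A)^{-1}$. Quasiseparable orders are preserved by inversion and are subadditive under products \cite{EGH}, so $g(A)$ has lower quasiseparable order at most $dr$. By Theorem \ref{thm:norm}, it differs from $f(A)$ by at most $K(\mu)\|f-g\|_\Omega$ in the 1-norm. This gives an error bound, independent of $N$, for the rational approach suggested at the end of \cite{BE}.

\medskip
{\bf Example 4: the enlargement is needed in the 2-norm as well.} Let
\[
A=\begin{pmatrix}1&\mu\\-\mu&-1\end{pmatrix},\qquad\rho_1=\rho_2=1 .
\]
The Gershgorin discs are disjoint and \eqref{dom2} holds. Since $A^2=(1-\mu^2)I$, we have $\sign(A)=A/\sqrt{1-\mu^2}$. Its 2-norm is $\sqrt{(1+\mu)/(1-\mu)}$, which is unbounded as $\mu\to1$.

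\section{Conclusions}\label{sec:conclusions}

After enlargement by any fixed factor greater than one, the column Gershgorin discs control all bounded analytic functions of a matrix in the 1-norm. The resulting bounds have three useful features:
\begin{itemize}
\item they require only the diagonal entries, the column sums and a bound for $f$ on the discs;
\item they involve no assumption of normality or convexity, and no dependence on the matrix size;
\item for one-sided banded matrices they give the worst-case size of the tails of $f(A)$, up to an absolute factor.
\end{itemize}

Two questions remain open. We have shown that $(1+\mu)/(1-\mu)$ is the best constant in Theorem \ref{thm:norm} for locally constant functions, but we do not know whether it is valid for all $f\in H^\infty(\Omega)$. In the 2-norm we have not determined the optimal order as $\mu\to1$. By Theorem \ref{thm:two} and Example 4, it lies between $(1-\mu)^{-1/2}$ and $(1-\mu)^{-2}$.

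\end{document}
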